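\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}
\begin{frontmatter}

\title{Desired Approximation with a State-Dependent Gain:\\
Exponential Worst-Case Transients under Noise and Finite Reaction Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive neural designs based on desired approximation bound the mean-square
tracking error by a term $\varpi/T$ plus an adjustable residual $B^2$. This
paper asks how small $\varpi$ can be for a given $B$ when the input gain
depends on the state. We consider plants of order at least two, a small
positive bound on the measurement error, and all deterministic controllers
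with bounded amplitude and a given reaction time. The worst case is taken
over plants, measurement errors, references and network bases, with no limit
on the reference speed. Even with zero approximation error, the least
$\varpi$ contains a factor $(1+s/N)^{N/2}$, where $N$ is the number of
neurons and $\sqrt s$ is proportional to the gain variation divided by $B$.
For short reaction times, a controller is constructed that attains this
bound, up to a constant factor in $s$ and factors polynomial in $1/B$. For
wide networks and an explicit range of noise levels, the optimal mean-square
error therefore decays only logarithmically in the horizon and the sensor
precision. If the gain is an unknown constant, an incremental law achieves,
under the same restrictions, a value of $\varpi$ independent of $B$ and $N$.
\end{abstract}

\begin{keyword}
Adaptive neural control, desired approximation, state-dependent gain,
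performance limits, measurement noise, incremental adaptation.
\end{keyword}
\end{frontmatter}

\section{Introduction}

An adaptive controller pays for its initial ignorance with a transient. For
gradient laws, the cost is governed by the norm of the initial parameter
error and not by the number of parameters. This is what makes large
approximators usable in control \cite{Sanner92,Ge01}, and with a known input
gain even infinite-dimensional ones can be used \cite{Boffi22}. How the cost
of particular designs scales with the approximator was studied in
\cite{French03}.

Unknown gains that vary require additional care. State-dependent gains were
treated by integral Lyapunov functions in \cite{Zhang00}, and time-varying
coefficients were treated in \cite{Chen21}. In \cite{Karafyllis25}, an
assignable residual is obtained from the sign of the gain alone, by raising
the feedback gain as far as needed.

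Following the desired compensation strategy \cite{Yao09}, Sun and Zou
\cite{SunZou25} feed the network with the desired state only, and call this
desired approximation (DA). They allow a state-dependent gain and use either
integral adaptation or the incremental adaptation of \cite{Sun13}, whose
learning period is meant to be tied to the sampling period. Their
mean-square estimates have the form
\begin{equation}\label{form}
\frac1T\int_0^T e_f^2(t)\,dt\le\frac{\varpi}{T}+B^2 ,
\end{equation}
where $e_f$ is the filtered tracking error, $\varpi$ is quadratic in the
initial errors, and $B$ is adjustable. Among the advantages of DA they list
that neurons can be added freely and that the network input is free of
measurement errors. Their analysis, however, assumes exact measurements and
unrestricted feedback gain. It is natural to ask whether (\ref{form}) can be
extended, by some adaptation law, to a loop with a finite reaction time and
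slightly inexact measurements. We show that this is possible, but only with
an exponentially large $\varpi$.

Known limits that hold for all controllers have other causes. They come from
a large nonparametric uncertainty \cite{Xie00}, a large parameter range
\cite{Ho26}, or an unknown system of high order \cite{Hazan21}. Here the
order may be two, the Lipschitz constants and the gain variation may be
arbitrarily small, and the network is exact. The closest lower bounds in
spirit are those of \cite{Dahleh93,Poolla94}: worst-case $\ell_1$
identification, to within a fixed multiple of the noise level, takes
exponentially many samples. In our problem no identification is demanded,
and the error that persists can be exponentially larger than the noise. The
closest upper bounds are the mistake bounds of \cite{Ho21} for discrete-time
systems. When the sets of consistent models are not convex, these use a
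packing number of the parameter set, which grows without bound with its
dimension.

This paper makes three contributions. They concern plants of order $n\ge2$
with gain in $[1,\rho]$, networks with $N$ neurons and weight norm at most
$R$, and measurement errors of size at most $\delta>0$. Put
\[
D=\tfrac12(1-1/\rho),\qquad \Phi_N(s)=(1+s/N)^{N/2}.
\]

1) Along a sufficiently fast reference, an exactly representable
nonlinearity and a state-dependent gain can imitate any disturbance of size
$\beta=DR/(28\sqrt s)$, $s\ge1$, under any input within a given bound. For
small $\delta$, the imitation is $\delta$-accurate for a time of order
$\delta\Phi_N(s)/\beta$ (Theorem \ref{thm1}).

2) Consider all deterministic controllers with bounded amplitude and reaction
time $\tau$, and let $G=\tau R/B\ge1$. For small $\tau$ and
$\delta\le cB/G$, the least worst-case constant in (\ref{form}) satisfies
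\begin{equation}\label{main}
c\,\frac{\delta}{B}\,\Phi_N(cD^2G^2)-3\ \le\ \frac{\varpi_N(B)}{\tau B^2}\
\le\ CG^7\Big(1+\frac{\delta}{B}\,\Phi_N(CD^2G^2)\Big)
\end{equation}
(Theorems \ref{thm2} and \ref{thm3}). For wide networks and long horizons,
in the noise range of Corollary \ref{cor1}, the optimal mean-square error is
of the exact order $(\tau DR)^2/\ln(TR/\delta)$.

3) The loss is caused by the variation of the gain. Under the same
restrictions, an unknown constant gain permits $\varpi=C\tau^3R^2$ for every
$N$ and $B$ (Theorem \ref{thm4}).

\section{Preliminaries: Constant Gain Versus State-Dependent Gain}

This section explains the mechanism informally and then proves two geometric
lemmas. We write $\av{\cdot}_I$ for the mean over an interval $I$, and
$\mathcal B=\{w\in\mathbb R^N:\|w\|\le R\}$ for the Euclidean ball.

If $1\le g\le\rho$, then $h=1/g$ can be written as $\bar h+\eta$, with
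$\bar h=1-D$ and $|\eta|\le D$. Consider the scalar error equation
$\dot z=h(u+F)$, where $F=W^{*T}\phi(t)$ and $\phi$ is known. Over a short
interval $I$,
\[
\av{\dot z}_I=\bar h\av{u+F}_I+\av{\eta(u+F)}_I .
\]
Three observations guide the analysis.
\begin{enumerate}[i)]
\item For a constant gain, only the mean of $u+F$ moves the error. The drift
reveals the sign of this mean, and so indicates how to correct the weights.

\item For a varying gain, the last term can take any value of modulus at
most $D\av{|u+F|}_I$. Correlated fast oscillations produce a drift, as in
vibrational control \cite{Meerkov80}. The drift shows that the feedforward
waveform is wrong, but not how to correct it.

\item The missing information lies in the ripple of $z$ inside $I$. When $I$
is short enough, the measurement error hides this ripple.
\end{enumerate}
The controller is then left to try waveforms one after another. The next two
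lemmas count the waveforms by standard volume comparisons. Note that
$\Phi_N(s)$ increases with the real variable $N>0$ and tends to $\exp(s/2)$.

\begin{lemma}\label{lem1}
Let $s\ge1$ and $N_0=\min\{N,\lceil s\rceil\}$, and let $W$ be uniformly
distributed on $[-R/\sqrt{N_0},R/\sqrt{N_0}]^{N_0}$. For every
$w\in\mathbb R^{N_0}$,
\[
\Pr\Big\{\frac1{N_0}\sum_{i}|W_i+w_i|<\frac{R}{7\sqrt s}\Big\}
\le\frac1{\Phi_N(s)} .
\]
\end{lemma}

\begin{proof}
Let $\epsilon=R/(7\sqrt s)$. An $\ell_1$ ball of radius $N_0\epsilon$ has
volume $(2N_0\epsilon)^{N_0}/N_0!\le(2\mathrm e\epsilon)^{N_0}$. Since
$49/\mathrm e^2>6$, the probability is at most $(6s/N_0)^{-N_0/2}$. Observe
that $N_0\le2s$. If $N_0=N$, then $6s/N\ge1+s/N$. Otherwise $N_0\ge s$, and
$(6s/N_0)^{N_0/2}\ge3^{s/2}\ge\Phi_N(s)$.
\end{proof}

For a continuous $\phi:I\to\mathbb R^N$ with $\|\phi\|\le1$, define the
seminorm
\[
\|w\|_I=\bar h\,|\av{w^T\phi}_I|+D\av{|w^T\phi|}_I .
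\]
Every measurable $h$ with values in $[1/\rho,1]$ satisfies
\begin{equation}\label{semi}
|\av{h\,w^T\phi}_I|\le\|w\|_I\le\|w\| .
\end{equation}

\begin{lemma}\label{lem2}
For $0<\beta\le R$, the ball $\mathcal B$ can be partitioned into at most
\begin{equation}\label{Q}
Q=\frac{5R}{\beta}\,\Phi_N\Big(\frac{400D^2R^2}{\beta^2}\Big)
\end{equation}
cells of diameter at most $\beta$ in the seminorm $\|\cdot\|_I$.
\end{lemma}

\begin{proof}
Cut $\mathcal B$ into at most $5R/\beta$ slabs, on each of which
$\av{w^T\phi}_I$ varies by at most $\beta/2$. This suffices if $D=0$.

Otherwise let $\epsilon=\beta/(10D)$ and $\Sigma=\av{\phi\phi^T}_I$. The
eigenvalues $\sigma_i$ of $\Sigma$ have sum at most one, and
$\av{|w^T\phi|}_I\le\|\Sigma^{1/2}w\|$. Let $P$ be the orthogonal projection
onto the span of the eigenvectors with $R^2\sigma_i>\epsilon^2$. The
ellipsoid $\mathcal A=P\Sigma^{1/2}\mathcal B$ contains the $\epsilon$-ball
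of this subspace. Take a maximal $2\epsilon$-separated subset of
$\mathcal A$. The open $\epsilon$-balls around its points are disjoint and
lie in $2\mathcal A$, so their number is at most
\[
\prod_{R^2\sigma_i>\epsilon^2}\frac{2R\sqrt{\sigma_i}}{\epsilon}
\le\prod_{i=1}^N\Big(1+\frac{4R^2\sigma_i}{\epsilon^2}\Big)^{1/2}
\le\Phi_N\Big(\frac{4R^2}{\epsilon^2}\Big).
\]
The last step is the arithmetic-geometric mean inequality. Group the weights
$w$ by a point of the subset nearest to $P\Sigma^{1/2}w$. Two weights in one
group satisfy
$\|\Sigma^{1/2}(w-w')\|^2\le(4\epsilon)^2+(2\epsilon)^2<(5\epsilon)^2$, and
$5D\epsilon=\beta/2$. The cells are the intersections of groups with slabs.
\end{proof}

\section{Performance Limit of Adaptive Neural Control Using Desired
Approximation}

As in \cite{SunZou25}, the plant is
\begin{equation}\label{sys}
\dot x_i=x_{i+1}\quad(1\le i<n),\qquad g(x)\dot x_n=f(x)+u,\qquad y=x_1,
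\end{equation}
and we take $n\ge2$. Let $x_d=[y_d,\dots,y_d^{(n-1)}]^T$, $e=x-x_d$ and
$e_f=[\Lambda^T\ 1]e$, where $\Lambda=[\lambda_1,\dots,\lambda_{n-1}]^T$
lists the lower coefficients of a monic Hurwitz polynomial. All $\lambda_i$
are positive. Put $\lambda=1+\sum_i\lambda_i$, and let $|\cdot|$ denote the
maximum norm on $\mathbb R^n$.

Fix $L,R,\delta>0$, $\rho\ge1$ and $0<\tau\le1$. A \emph{task} consists of a
duration $T=K\tau$ with $K\in\mathbb N$, a reference $y_d\in C^n[0,T]$ with
$|y_d^{(n)}|\le1$, and a continuous regressor $\phi:[0,T]\to\mathbb R^N$ with
$\|\phi\|\le1$. The controller knows the task and all the fixed parameters in
advance.

\begin{assumption}\label{as1}
The functions $f$ and $g$ are $C^1$ and $L$-Lipschitz, $1\le g\le\rho$, and
$e(0)=0$.
\end{assumption}

\begin{assumption}\label{as2}
There is $W^*\in\mathcal B$ such that
$f(x_d)-g(x_d)y_d^{(n)}=W^{*T}\phi$ on $[0,T]$.
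\end{assumption}

\begin{assumption}\label{as3}
The controller receives a continuous signal $\hat e$ with
$|\hat e-e|\le\delta$.
\end{assumption}

\begin{remark}
The lower bound $1$ on $g$ is a normalization. Assumption \ref{as2} says that
DA reproduces the desired input exactly. With the two bases $S_f$, $S_g$ of
\cite{SunZou25}, $\phi$ is a normalized stack of $S_f(x_d)$ and
$-y_d^{(n)}S_g(x_d)$. In the lower bound, $y_d^{(n)}=0$ and $\phi=S(x_d)$.
The desired input then does not involve $g$, and no network representation
of $g$ is assumed.
\end{remark}

Under these assumptions the error satisfies
\begin{equation}\label{err}
g(x)\dot e_n=u+W^{*T}\phi+m,\qquad |m|\le2L|e|,\qquad
\dot e_f=[0\ \Lambda^T]e+\dot e_n ,
\end{equation}
where $m=f(x)-f(x_d)-(g(x)-g(x_d))y_d^{(n)}$.

Throughout, $c$, $C$, $C_1$, $C_2$ and $\tau_0$ are positive constants that
depend only on $n$, $\Lambda$, $L$ and an upper bound $\bar\rho$ on $\rho$.
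The values of $c$ and $C$ may change from line to line. The intervals
$J_k=[k\tau,(k+1)\tau]$ are called \emph{periods}. We set
$E_k=\max_{J_k}|e|$ and $Z_k=\max_{J_k}|e_f|$, and write $\|\cdot\|_p$ for
the $\ell_p$ norm of a sequence indexed by $0\le k<K$.

\begin{lemma}\label{lem3}
There is $c_0\ge1$, depending only on $\Lambda$, such that every continuous
$e$ with $\dot e_i=e_{i+1}$ $(i<n)$ and $e(0)=0$ satisfies
$\max_{[0,t]}|e|\le c_0\max_{[0,t]}|e_f|$ for all $t$, and
$\|E\|_p\le c_0\|Z\|_p$ for $p\in\{2,\infty\}$.
\end{lemma}

\begin{proof}
By the Hurwitz property, there are $\alpha,b>0$, depending only on
$\Lambda$, with
\[
|e(t)|\le b|e_f(t)|+b\int_0^t\exp(-\alpha(t-t'))\,|e_f(t')|\,dt' .
\]
This gives the first claim. It also gives
$E_k\le bZ_k+b\tau\sum_{j\le k}\exp(-\alpha\tau(k-j-1))Z_j$. The sum of this
convolution kernel is bounded uniformly in $0<\tau\le1$, and Young's
inequality gives the second claim.
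\end{proof}

\subsection{Admissible controllers}

\begin{definition}\label{def1}
A controller assigns to each task a deterministic map from records $\hat e$
to measurable inputs $u$. It is \emph{admissible}, with reaction time $\tau$,
if the following conditions hold.
\begin{enumerate}[i)]
\item $|u|\le U$ for some finite $U$ that does not depend on the task.
\item If two records $\hat e$, $\hat e'$ agree on $[0,k\tau]$, then the
corresponding inputs satisfy
\[
|u(t)-u'(t)|\le\frac1{3\tau}\max_{[k\tau,t]}|\hat e-\hat e'|,
\qquad k\tau\le t<(k+1)\tau .
\]
\end{enumerate}
We denote by $\varpi_N(B)$ the infimum of those $\varpi\ge0$ for which one
admissible controller achieves (\ref{form}) for all tasks, and all plants and
records satisfying Assumptions \ref{as1}--\ref{as3}.
\end{definition}

\begin{remark}
The bound $U$ can be arbitrarily large, and the use of earlier periods is
unrestricted. Every saturated sampled-data controller with period $\tau$ is
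admissible, whatever waveform it applies between samples. Continuous-time
laws are covered as well. For example, let
$\hat e_f=[\Lambda^T\ 1]\hat e$ and saturate
$u=-\kappa\hat e_f-\hat W^T\phi$. With integral adaptation, or incremental
adaptation of period $\tau$, of gain $\gamma$ and any leakage, this law is
admissible if $\lambda(\kappa+\gamma)\le1/(3\tau)$. Superlinear damping terms
are covered only if they are limited so that ii) holds.
\end{remark}

\subsection{Imitation of a disturbance}

The first theorem is an open-loop statement. It compares (\ref{sys}) with a
plant that has a constant gain, no nonlinearity, and a disturbance $d$:
\begin{equation}\label{nom}
\dot{\bar e}_i=\bar e_{i+1}\quad(i<n),\qquad
\dot{\bar e}_n=\bar hu+d,\qquad \bar e(0)=0 .
\end{equation}

\begin{theorem}\label{thm1}
Let $\rho>1$, $s\ge1$, $U>0$, and
\begin{equation}\label{cond1}
\beta=\frac{DR}{28\sqrt s},\qquad 0<\delta\le\frac\beta\lambda,\qquad
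0<T\le\frac{\delta\,\Phi_N(s)}{4c_0\beta}.
\end{equation}
There are a reference $y_d=vt$ and a smooth basis
$S:\mathbb R^n\to\mathbb R^N$, $\|S\|\le1$, with the following property. For
all measurable $u$ and $d$ with $|u|\le U$ and $|d|\le\beta$, there is a
plant satisfying Assumption \ref{as1}, with $f=W^{*T}S$ and
$W^*\in\mathcal B$, whose error under the input $u$ obeys
$|e-\bar e|\le\delta$ on $[0,T]$.
\end{theorem}

\begin{proof}
\emph{Step 1: the task.} Consider any integrator chain $e$ with $e(0)=0$ and
$|\dot e_n|\le U+R$. Since $\beta\le R$, there is a number $A$, depending
only on $n,T,U,R$, that bounds $|e|$ and $|\dot e-\dot{\bar e}|$ on $[0,T]$.
Divide $[0,T]$ into \emph{slots} $I_j=[t_j,t_{j+1}]$ of a common length
$\ell$ such that
\begin{equation}\label{ell}
\lambda A\ell(T+1)\le\delta/(4c_0).
\end{equation}
Choose a smooth $\psi$ with compact support in $(0,1)$, $|\psi|\le1$,
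$\int\psi=0$ and $c_\psi=\int\psi^2\ge1/2$. Let $N_0$ be as in Lemma
\ref{lem1}. For $1\le i\le N_0$, let $\psi_i$ be the $\ell$-periodic function
that equals $\psi(N_0t/\ell-i+1)$ on $[0,\ell]$. These functions have
disjoint supports, and their derivatives are bounded by
$H=N_0\max|\psi'|/\ell$. On each slot, $\av{\psi_i}=0$ and
$\av{\psi_i^2}=c_\psi/N_0$. Choose $v$ so large that
\begin{equation}\label{v}
v\ge2A,\qquad RHAT/v\le\delta/(4c_0),\qquad (R+2\rho^2)H/v\le L .
\end{equation}
Put $S_i(x)=\psi_i(x_1/v)$ for $i\le N_0$, and $S_i=0$ otherwise. None of
these choices depends on $u$ or $d$.

\emph{Step 2: the weights.} Let $u_{j,i}=N_0\av{u\psi_i}_{I_j}/c_\psi$. Call
$I_j$ \emph{matched} for $W$ if
$N_0^{-1}\sum_i|W_i+u_{j,i}|<R/(7\sqrt s)$. For the random $W$ of Lemma
\ref{lem1}, the expected total length of the matched slots is at most
$T/\Phi_N(s)$. Fix a value $W^*$ for which the total length is at most this
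number, and pad it with zeros. Then $W^*\in\mathcal B$. The function
$F=\sum_iW_i^*\psi_i$ satisfies $|F|\le R$ and $|F'|\le RH$.

On an unmatched slot, the function
$\eta=\alpha\sum_i\operatorname{sgn}(W_i^*+u_{j,i})\psi_i$ gives
\[
\av{\eta(u+F)}_{I_j}=\frac{\alpha c_\psi}{N_0}\sum_i|W^*_i+u_{j,i}| .
\]
As $\alpha$ ranges over $[-D,D]$, this mean takes every value in
$[-2\beta,2\beta]$.

\emph{Step 3: the gain as a function of time.} We define $h=\bar h+\eta$ slot
by slot, together with the solution of
\begin{equation}\label{aux}
\dot e_i=e_{i+1}\quad(i<n),\qquad
\dot e_n=h(t)\big(u+F(t+e_1/v)\big),\qquad e(0)=0 .
\end{equation}
Write $\tilde e=e-\bar e$. If $I_j$ is unmatched and
$|\tilde e(t_j)|\le\delta$, choose $\eta$ as in Step 2 with
\begin{equation}\label{target}
\av{\eta(u+F)}_{I_j}=\av{d}_{I_j}-[0\ \Lambda^T]\tilde e(t_j).
\end{equation}
This is possible because the right side has modulus at most
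$\beta+\lambda\delta\le2\beta$. On every other slot take $\eta=0$. The
function $h$ is smooth, equals $\bar h$ near the ends of each slot, takes
values in $[1/\rho,1]$, and satisfies $|\dot h|\le H$. In particular the
bound $A$ applies.

The signal $\tilde z=[\Lambda^T\ 1]\tilde e$ obeys
\[
\dot{\tilde z}=\big\{[0\ \Lambda^T]\tilde e+\bar hF(t)+\eta(u+F(t))-d\big\}
+h\big(F(t+e_1/v)-F(t)\big).
\]
The last term has modulus at most $RHA/v$. Suppose that
$|\tilde e|\le\delta$ on $[0,t_j]$, and recall that $F$ has zero mean on each
slot. Over an earlier unmatched slot, (\ref{target}) shows that the integral
of the braces has modulus at most $\lambda A\ell^2$. Over an earlier matched
slot, it has modulus at most $2\beta\ell$. Within any one slot, $\tilde z$
changes by at most $\lambda A\ell$. Hence, on $[0,t_{j+1}]$,
\[
|\tilde z|\le\frac{2\beta T}{\Phi_N(s)}+\lambda A\ell(T+1)+\frac{RHAT}{v}
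\le\frac{\delta}{c_0},
\]
by (\ref{cond1})--(\ref{v}). Lemma \ref{lem3} gives $|\tilde e|\le\delta$ on
$[0,t_{j+1}]$. By induction this holds on $[0,T]$.

\emph{Step 4: the gain as a function of the state.} Let $x=x_d+e$. Since
$n\ge2$, the function $x_1(t)=vt+e_1(t)$ is $C^1$, and
$\dot x_1=v+e_2\ge v/2$. We may therefore define $g$, as a function of $x_1$
alone, by $g(x_1(t))=1/h(t)$ for $t\in[0,T]$ and $g=1/\bar h$ elsewhere. It
is $C^1$, takes values in $[1,\rho]$, and has $|g'|\le2\rho^2H/v\le L$. The
function $f(x)=W^{*T}S(x)=F(x_1/v)$ is also $L$-Lipschitz. Since
$y_d^{(n)}=0$, equation (\ref{aux}) says that $x$ is the solution of
(\ref{sys}) for this plant.
\end{proof}

\subsection{Lower bound on the transient}

Recall that $G=\tau R/B$. Feedback alone keeps the error at order $\tau R$
(see Section \ref{sec4}), so $G$ measures the improvement demanded from
learning.

\begin{theorem}\label{thm2}
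Let $\rho>1$, $0<\delta\le B/\lambda$ and $s=(DG/336)^2\ge1$. Let $T=K\tau$
with
\begin{equation}\label{Kmax}
K\le\frac{\delta\,\Phi_N(s)}{48c_0B}.
\end{equation}
For every admissible controller there are a task of duration $T$, and a plant
and a record satisfying Assumptions \ref{as1}--\ref{as3}, such that
$T^{-1}\int_0^Te_f^2\,dt\ge4B^2$. Consequently,
\begin{equation}\label{low}
\frac{\varpi_N(B)}{\tau B^2}\ge\frac{\delta}{16c_0B}\,\Phi_N(s)-3 .
\end{equation}
\end{theorem}

\begin{proof}
With this $s$, the number $\beta$ in Theorem \ref{thm1} equals $12B/\tau$,
and (\ref{cond1}) holds. Take the task given by that theorem for the bound
$U$ of the controller, with $\phi=S(x_d)$.

First connect the controller to (\ref{nom}), with $\hat e=\bar e$. Suppose
that the run has been defined up to time $k\tau$, and let $d$ be constant on
$J_k$. On this period the record is determined by $q=\dot{\bar e}_n$. Since
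$\tau\le1$, a change in $q$ changes the record by at most $\tau$ times as
much, in the supremum norm. By Definition \ref{def1}, the map
$q\mapsto\bar hu+d$ is thus a contraction with factor $1/3$, and the run has
a unique continuation.

Let $q^\pm$ be the continuations for $d=\pm\beta$. Then
\[
|q^+-q^--2\beta|\le\tfrac13\sup|q^+-q^-| .
\]
This gives first $\sup|q^+-q^-|\le3\beta$, and then $q^+-q^-\ge\beta$. As all
$\lambda_i$ are positive,
$\bar e_f^+(t)-\bar e_f^-(t)\ge\beta(t-k\tau)$. One of the two signs
therefore gives
\[
\int_{J_k}\bar e_f^2\,dt\ge\beta^2\tau^3/12=12\tau B^2 .
\]
Choose such a sign on each period. This defines $u$, $d$ and $\bar e$ on
$[0,T]$.

Now take the plant that Theorem \ref{thm1} provides for $u$ and $d$. Under
the input $u$, its error is within $\delta$ of $\bar e$. Thus
$\hat e=\bar e$ satisfies Assumption \ref{as3}, and on this record the
controller produces $u$. These signals form a closed-loop run of (\ref{sys}).
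Its root-mean-square filtered error is at least
$\sqrt{12}B-\lambda\delta\ge2B$.

Finally, (\ref{form}) forces $\varpi\ge3B^2K\tau$. Taking the largest integer
$K$ allowed by (\ref{Kmax}) gives (\ref{low}). If that integer is zero,
(\ref{low}) is trivial.
\end{proof}

For $s<1$ and $\delta\le B/\lambda$, the right side of (\ref{low}) is
negative. The left inequality in (\ref{main}) therefore holds without the
restriction $s\ge1$.

\begin{remark}
The proof applies equally to the output error. Since
$\bar e_1^+-\bar e_1^-\ge\beta(t-k\tau)^n/n!$, the signs can be chosen so
that the root-mean-square value of $e_1$ is at least
$6B\tau^{n-1}/(n!\sqrt{2n+1})-\delta$.
\end{remark}

\begin{remark}
The plant that defeats the controller is autonomous and free of disturbances.
Its nonlinearity equals the network on the whole state space, and $L$ may be
as small as desired. For $n=2$ it is a mass moving at high speed through a
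periodic force field, with a position-dependent inertia. The speed and the
basis depend on $U$, $T$ and $\delta$. No claim is made for regressors whose
rate of change is bounded in advance.
\end{remark}

\section{DA-based Adaptive Neural Control Attaining the Limit}\label{sec4}

Both controllers of this section have the same structure. Choose $\beta$ with
\begin{equation}\label{beta}
0<\beta\le R,\qquad \delta\le\tau\beta^2/R ,
\end{equation}
and divide each period into $M=\lceil\tau\beta/\delta\rceil$ slots of length
$\ell=\tau/M$. Then
\begin{equation}\label{slots}
\delta\le\tau\beta,\qquad 2\delta/\ell\le4\beta,\qquad \ell R\le\tau\beta .
\end{equation}
On a slot $I\subset J_k$, the control law is
\begin{equation}\label{u}
u(t)=u_k-w_I^T\phi(t),\qquad u_k=-\hat e_f(k\tau)/\tau ,
\end{equation}
where the weights $w_I\in\mathcal B$ are selected at time $k\tau$. Since $f$
is Lipschitz and $g\ge1$, the solution exists on $[0,T]$.

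Let $o_I$ be the increment of $\hat e_n$ over $I$, divided by $\ell$. By
(\ref{err}) and (\ref{slots}), with $h=1/g(x)$,
\begin{equation}\label{o}
o_I=\av{h}_Iu_k+\av{h(W^*-w_I)^T\phi}_I+\omega_I,\qquad
|\omega_I|\le2LE_k+4\beta .
\end{equation}
The part of $o_I$ that the feedback cannot explain is
\[
r_I=\min_{1/\rho\le\theta\le1}|o_I-\theta u_k| .
\]
Let $r_k$ be the mean of $r_I$ over the slots of $J_k$. From (\ref{semi}) and
(\ref{o}),
\begin{equation}\label{r}
r_I\le\|W^*-w_I\|_I+2LE_k+4\beta .
\end{equation}

\begin{lemma}\label{lem4}
There is $\tau_0>0$ such that the following holds for $\tau\le\tau_0$,
$p\in\{2,\infty\}$ and any choice of the weights. If
$\|r\|_p\le\Xi+4\rho L\|E\|_p$, then
$\|E\|_p\le C\tau(\Xi+\beta K^{1/p})$.
\end{lemma}

\begin{proof}
Put $z_k=e_f(k\tau)$, so that $|\tau u_k+z_k|\le\lambda\delta$. Let
$\theta_I$ attain the minimum that defines $r_I$, and let $\vartheta_j$ be
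the sum of $\theta_I/M$ over the first $j$ slots of $J_k$. Then
$0\le\vartheta_j\le1$ and $\vartheta_M\ge1/\rho$. Adding the increments
$\ell o_I$ over these slots and using (\ref{err}), we obtain
\[
|e_f(k\tau+j\ell)|\le(1-\vartheta_j)|z_k|+\xi_k,\qquad
\xi_k=\tau r_k+(2+\lambda)\delta+\lambda\tau E_k .
\]
In particular $|z_{k+1}|\le(1-1/\rho)|z_k|+\xi_k$. Since $z_0=0$, it follows
that $\|z\|_p\le\rho\|\xi\|_p$.

Inside a slot, $|\dot e_f|\le|u_k|+2R+(2L+\lambda)E_k$. By (\ref{slots}),
\[
Z_k\le2|z_k|+\xi_k+\lambda\delta+2\tau\beta+(2L+\lambda)\tau E_k .
\]
Lemma \ref{lem3} and $\delta\le\tau\beta$ now give
$\|E\|_p\le C_1\tau(\|r\|_p+\beta K^{1/p}+\|E\|_p)$. Choose $\tau_0\le1$ with
$C_1\tau_0(1+4\bar\rho L)\le1/2$, and move the terms in $\|E\|_p$ to the
left.
\end{proof}

By (\ref{r}), $r_k\le6R+2LE_k$. Lemma \ref{lem4} with $p=\infty$ then gives
$|e|\le C\tau R$, and hence $|u|\le CR$, for any choice of the weights.
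Saturating (\ref{u}) at this level changes no closed-loop run. The input on
each period depends only on the record up to the start of that period, so
the saturated controller is admissible.

\subsection{Adaptation for a state-dependent gain}

The following law adapts the method of Auer and Long \cite{Auer99}, see also
\cite{Long20}, for a learner who is told only that a guess was wrong. That
method keeps weighted copies of a learner and splits each refuted copy into
one copy for each possible answer. Here the answers are the cells of Lemma
\ref{lem2}, and $M$ guesses are made before any outcome is used.

For each slot, fix a partition from Lemma \ref{lem2}. The controller keeps a
finitely supported measure $\mu$ on $\mathcal B$, with total mass $|\mu|$.
Initially $\mu$ is a unit mass at the origin. In the period $J_k$ it proceeds
as follows.
\begin{enumerate}[i)]
\item At time $k\tau$, go through the $M$ slots. For each slot $I$, find a
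cell that holds unreserved mass at least $|\mu|/(Q+M)$. Reserve a part
$\mu_I$ of exactly this mass in the cell, and let $w_I$ be any point of the
cell. Such a cell exists, because the unreserved mass is always at least
$Q|\mu|/(Q+M)$.

\item At time $(k+1)\tau$, declare an \emph{alarm} on each slot with
$r_I>7\beta+2L(\max_{J_k}|\hat e|+\delta)$.

\item For each slot with an alarm, remove every atom of $\mu_I$. If the atom
was at $w$ with mass $\pi$, add one atom of mass $\pi/(2Q)$ for each cell of
that slot. Place it at the Euclidean projection of $w$ onto the closed convex
hull of the cell.
\end{enumerate}

\begin{theorem}\label{thm3}
Let $\tau\le\tau_0$, $G=\tau R/B\ge1$ and $0<\delta\le cB/G$. Under
Assumptions \ref{as1}--\ref{as3}, the controller (\ref{u}) with the law
i)--iii) and a suitable $\beta$ keeps $|e|\le C\tau R$ and $|u|\le CR$, and
achieves (\ref{form}) with
\[
\varpi=C\tau B^2G^7\Big(1+\frac\delta B\,\Phi_N(CD^2G^2)\Big).
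\]
\end{theorem}

\begin{proof}
Take $\beta=B/(C_2\tau)$, with $C_2\ge1$ fixed below. Condition (\ref{beta})
holds if $c\le C_2^{-2}$.

Suppose that $I$ has an alarm. By (\ref{r}), $\|W^*-w_I\|_I>3\beta$, so every
atom $w$ of $\mu_I$ has $\|W^*-w\|_I>2\beta$. Let $w'$ be its projection onto
the closed convex hull of the cell that contains $W^*$. This hull has
$\|\cdot\|_I$-diameter at most $\beta$. Hence
$\|w-w'\|\ge\|w-w'\|_I>\beta$, and the projection inequality gives
\[
\|w'-W^*\|^2\le\|w-W^*\|^2-\beta^2 .
\]
Consider the potential
\[
\Psi=\int(2Q)^{-\|w-W^*\|^2/\beta^2}\,d\mu(w).
\]
The new atom at $w'$ contributes at least as much to $\Psi$ as the removed
atom did. Thus $\Psi$ never decreases, and
$|\mu|\ge\Psi\ge(2Q)^{-R^2/\beta^2}$ at all times.

On the other hand, an alarm destroys at least half of the reserved mass. If
$J_k$ has $a_k$ alarms, then $|\mu|$ is multiplied by at most
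$1-a_k/(2(Q+M))$. Comparing the two estimates,
\begin{equation}\label{alarms}
\sum_k\frac{a_k}{M}\le2\Big(1+\frac QM\Big)\frac{R^2}{\beta^2}\ln(2Q).
\end{equation}

Use (\ref{r}) on the slots with an alarm and the threshold in ii) on the
others. Since $\delta\le\beta$,
\[
r_k\le2Ra_k/M+(7+4L)\beta+2LE_k .
\]
As $a_k\le M$, Lemma \ref{lem4} with $p=2$ yields
\[
\int_0^Te_f^2\,dt\le\lambda^2\tau\|E\|_2^2
\le C\tau^3R^2\sum_k\frac{a_k}M+C\tau^2\beta^2T .
\]
The constant here does not depend on $\beta$. Fix $C_2$ so that the last term
is at most $B^2T$. Now $R/\beta=C_2G$, $1/M\le C_2\delta/B$ and
$\tau^3R^2=\tau B^2G^2$. By (\ref{Q}), $Q\le CG\,\Phi_N(CD^2G^2)$, and
therefore $\ln(2Q)\le CG^2$. Substituting these bounds into (\ref{alarms})
gives the stated $\varpi$.
\end{proof}

This proves the right inequality in (\ref{main}). The law may need
exponentially many operations, and its purpose is to show that the lower
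bound is attained.

The two bounds determine the best rate of decay. Let $\mathcal E_N(T)$ be the
infimum, over admissible controllers, of the worst value of
$T^{-1}\int_0^Te_f^2\,dt$ over tasks of duration $T$ and over plants and
records satisfying Assumptions \ref{as1}--\ref{as3}.

\begin{corollary}\label{cor1}
Let $\rho>1$, $\tau\le\tau_0$, $K=T/\tau$ and $\delta_0=\delta/(\tau R)$.
There is $K_0$, depending only on $n,\Lambda,L,\rho,\bar\rho$, such that if
\[
K\ge K_0,\qquad \exp(-K^{1/4})\le\delta_0\le(\ln K)^{-2},\qquad
N\ge\ln(K/\delta_0),
\]
then
\[
\frac{c\,(\tau DR)^2}{\ln(K/\delta_0)}\le\mathcal E_N(T)
\le\frac{C\,(\tau DR)^2}{\ln(K/\delta_0)} .
\]
\end{corollary}

\begin{proof}
Put $X=\ln(K/\delta_0)$, and note that $\delta/B=\delta_0G$. As
$K\to\infty$, we have $X\to\infty$, $\delta_0X\to0$ and $X^{7/2}/K\to0$,
uniformly over the stated range of $\delta_0$.

For the lower bound, choose $B$ so that $s=(DG/336)^2=7X$. Since $N\ge X$,
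\[
\Phi_N(s)\ge8^{X/2}\ge K/\delta_0 .
\]
For large $K$ we have $\lambda\delta_0G\le1$ and $G\ge48c_0$. Thus
(\ref{Kmax}) holds, and Theorem \ref{thm2} gives $\mathcal E_N(T)\ge4B^2$.

For the upper bound, choose $B$ so that the argument of $\Phi_N$ in Theorem
\ref{thm3} equals $X$. For large $K$ we have $G\ge1$ and $\delta_0G^2\le c$,
so that theorem applies. Since $\Phi_N(X)\le\exp(X/2)$,
\[
\mathcal E_N(T)\le B^2\big(1+CG^7/K+CG^8\exp(-X/2)\big)\le2B^2
\]
for large $K$. In both cases $B^2$ is a constant multiple of
$(\tau DR)^2/X$.
\end{proof}

\subsection{Incremental adaptation for a constant gain}

Suppose now that $g$ is an unknown constant $g_0\in[1,\rho]$. Then a single
estimate per period suffices. In (\ref{u}), take $w_I=\hat W_k$ for all
$I\subset J_k$. Let $\iota_I$ be the point of the interval
$\{g'o_I-u_k:1\le g'\le\rho\}$ that is nearest to zero, and use the
incremental law
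\begin{equation}\label{inc}
\hat W_{k+1}=\Pi\Big(\hat W_k+\frac1M\sum_{I\subset J_k}\iota_I\av{\phi}_I\Big),
\qquad \hat W_0=0,
\end{equation}
where $\Pi$ is the projection onto $\mathcal B$. This is a version of the
classical gradient algorithm with a dead zone \cite{Goodwin84}.

\begin{theorem}\label{thm4}
Let $\tau\le\tau_0$, $G=\tau R/B\ge1$ and $0<\delta\le cB/G$. If Assumptions
\ref{as1}--\ref{as3} hold and $g$ is constant, then the controller (\ref{u}),
(\ref{inc}) with a suitable $\beta$ achieves (\ref{form}) with
$\varpi=C\tau^3R^2$, for every $N$.
\end{theorem}

\begin{proof}
Let $\tilde W_k=W^*-\hat W_k$. By (\ref{o}),
$g_0o_I-u_k=\tilde W_k^T\av{\phi}_I+g_0\omega_I$. This number lies in the
interval that defines $\iota_I$, and so
\[
\iota_I\big(\tilde W_k^T\av{\phi}_I+g_0\omega_I\big)\ge\iota_I^2 .
\]
Since $\Pi$ is nonexpansive and $\|\av{\phi}_I\|\le1$,
\begin{align*}
\|\tilde W_{k+1}\|^2-\|\tilde W_k\|^2
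&\le\frac1M\sum_{I\subset J_k}
 \big(\iota_I^2-2\iota_I\tilde W_k^T\av{\phi}_I\big)\\
&\le\frac1M\sum_{I\subset J_k}
 \big(-\tfrac12\iota_I^2+2\rho^2\omega_I^2\big).
\end{align*}
Moreover $r_I\le|\iota_I|$, because $o_I-u_k/g'=\iota_I/g'$ for some
$g'\in[1,\rho]$. Summing over $k$ and using the bound on $\omega_I$ in
(\ref{o}), we get
\[
\|r\|_2\le\sqrt2R+8\rho\beta\sqrt K+4\rho L\|E\|_2 .
\]
Lemma \ref{lem4} gives $\int_0^Te_f^2\,dt\le C\tau^3R^2+C\tau^2\beta^2T$.
Choose $\beta$ as in the proof of Theorem \ref{thm3}.
\end{proof}

\begin{remark}
Taking $B^2=\tau R\delta/c$ in Theorem \ref{thm4} bounds the mean-square
error by $C\tau^2R^2(1/K+\delta_0)$ whenever $\delta_0\le c$. For
$\delta_0=1/K$ and a wide network, the error is therefore $O(1/K)$ with a
constant gain. By Corollary \ref{cor1}, it is of exact order $1/\ln K$ once
the gain may vary within any fixed ratio $\rho>1$. Small networks are
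affected too. For fixed $N$, $\rho>1$ and $\delta=cB/G$, inequality
(\ref{low}) shows that $\varpi_N(B)/(\tau^3R^2)$ grows at least like
$G^{N-3}$ when $N\ge4$. Four neurons thus suffice to make the transient
constant unbounded as $B\to0$.
\end{remark}

\section{Conclusion}

This paper has determined the worst-case trade-off between the transient and
residual terms in DA-based tracking, up to a constant factor in the argument
of $\Phi_N$ and polynomial factors. The result holds for deterministic
controllers with bounded amplitude and a short reaction time, under small
bounded measurement errors. With a constant gain, the transient constant need
not depend on the residual or on the size of the network. With a
state-dependent gain, a fast approximation mismatch can be turned into an
arbitrary drift, and no admissible controller does essentially better than a
search through the waveforms of the network. The lower bound uses fast
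references, adversarial measurement errors and the determinism of the
controller. The corresponding limits for rate-limited regressors and for
randomized controllers are not settled here.

\end{document}
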